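\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\en}{\mathit{en}}
\newcommand{\pf}{\mathit{pf}}
\newcommand{\intd}{\mathit{in}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Finish}{\mathit{Finish}}
\newcommand{\out}{\mathit{out}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\plan}{\mathcal{P}}

\title{Responsibility in Team Plans with Few Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a team plan fails, one would like to identify the agents who bear a large share of the responsibility. Alechina, Halpern and Logan showed that deciding whether a degree of responsibility is at least $1/k$ is NP-complete for monotone causal models, including those that arise from team plans. We solve this problem in time $2^{O(k^4\log k)}(d+1)^{4k}n^{O(1)}$, where $n$ is the size of the instance and $d$ is its number of disjunctions. Under the Exponential Time Hypothesis, the exponent of $d+1$ is optimal up to a constant factor. The problem is thus fixed-parameter tractable when $d\le n^{o(1)}$, whereas it is W[P]-complete when $d$ may be as large as $n^{\varepsilon}$. We also extend NP-completeness to postcondition minimal plans, where $d=0$ and a polynomial-time algorithm had been claimed. For an intention in such a plan we give a $2^kn^{O(1)}$ algorithm. Our main tool also shows that Network Diversion is fixed-parameter tractable in directed graphs.
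\end{abstract}

\noindent\textbf{Keywords:} Causality; responsibility; team plans; parameterized complexity; directed cuts

\section{Introduction}

In a team plan, one agent's work supplies the preconditions for the work of others. An omission can therefore travel a long way before it is noticed, and several omissions can combine. Suppose that a hospital wing does not open on time. Its construction involved thousands of tasks, a few of which had backups, and several contractors did not do what they had agreed to do. An inquiry may have little interest in whether one contractor's share of the responsibility is $1/200$ or $1/300$. It does want to know whose share is at least $1/5$. Can it find out without examining every group of five tasks?

Alechina, Halpern and Logan \cite{AHL} made such questions precise. They translated team plans into monotone causal models, and applied Halpern's definition of causality \cite{Hal} and Chockler and Halpern's degrees of responsibility and blame \cite{CH}. They showed that a proposed cause can be verified in polynomial time. They also showed that it is NP-complete to decide whether an event is part of a cause, or has degree of responsibility at least $1/k$, both for monotone models and for team plans \cite[Theorems 5.2 and 5.4]{AHL}. Their upper bound guesses a cause, and so gives running time $n^{k+O(1)}$. Recent work on fault trees \cite{CLS}, which are also monotone, treats the verification and listing of causes. For a fixed union of conjunctive database queries, Bertossi and Salimi \cite{BS} showed that responsibility is fixed-parameter tractable in $k$. Their reduction to hitting sets of bounded rank does not apply to long chains of dependent tasks.

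We show that the cost of finding highly responsible events is governed by the number $d$ of disjunctions. In a plan, $d$ counts the alternative ways of establishing the preconditions of tasks. Our main result (Theorem~\ref{thm:main}) decides whether an arbitrary variable has degree of responsibility at least $1/k$ in time
\[
2^{O(k^4\log k)}\,(d+1)^{4k}\,n^{O(1)}.
\]
It extends to agents with several tasks, and to additive approximation of blame. The dependence on $d$ cannot be improved to $(d+1)^{o(k)}$ unless the Exponential Time Hypothesis (ETH) fails. For an intention in a postcondition minimal plan, where $d=0$, we reduce the running time to $2^kn^{O(1)}$ (Theorem~\ref{thm:root}), and ETH rules out $2^{o(k)}n^{O(1)}$.

We also sharpen both hardness results for team plans to the least possible value of $d$ (Theorem~\ref{thm:hard}). Deciding whether an intention is part of a cause is NP-complete for $d=1$, and deciding whether its degree of responsibility is at least $1/k$ is NP-complete for $d=0$. Unless $\mathrm{P}=\mathrm{NP}$, the second statement contradicts the polynomial-time bound for failures in conjunctive models stated in \cite[Theorem 5.3]{AHL}. Section~\ref{sec:plans} explains the discrepancy.

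The proofs treat causes as cuts. Finding a small minimal cut through a prescribed arc is known as \emph{Network Diversion}. It is NP-hard in directed graphs \cite{CWN,BDFS}, and a related reachability-preserving cut problem is NP-hard even in acyclic graphs \cite{Duan}. Our NP-hardness proofs reproduce this known phenomenon inside very restricted plans. Cut problems that must preserve some connections are fixed-parameter tractable in undirected graphs \cite{CCHPP}. Galby, Sharma and van der Steenhoven \cite{GSS} extended this to Eulerian digraphs, and showed that their multiway version is W[1]-hard in general digraphs. To our knowledge, directed Network Diversion was not known to be fixed-parameter tractable. We obtain this result by combining the flow-augmentation theorem of Kim, Kratsch, Pilipczuk and Wahlstr\"om \cite{KKPW} with a new bound on reachability in the lattice of minimum cuts. To handle disjunctions, we use the all-subsets important separators of Anand, Lee, Li and Saranurak \cite{ALLS}.

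Sections~\ref{sec:causes} and~\ref{sec:plans} give the definitions that we need for causal models and plans. Section~\ref{sec:translation} turns causes into cuts, and Section~\ref{sec:cuts} proves the required theorem about cuts. The algorithms and lower bounds for responsibility are in Section~\ref{sec:complexity}. Section~\ref{sec:conclusions} lists some open questions.

\section{Causes, Responsibility, and Repairs}\label{sec:causes}

We use the definitions of \cite{CH,Hal} in the form given in \cite{AHL}. A \emph{causal model} $M$ has exogenous variables, endogenous variables, and an equation for each endogenous variable. Our models are acyclic, so a \emph{context} $\vec u$, which assigns values to the exogenous variables, determines an \emph{actual value} for every variable. We write $(M,\vec u)\models[\vec Y\gets\vec y]\psi$ if $\psi$ holds after the equations for $\vec Y$ are replaced by the constants $\vec y$.

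\begin{definition}
A conjunction $\vec X=\vec x$ over endogenous variables is a \emph{cause} of $\psi$ in $(M,\vec u)$ if the following conditions hold.
\begin{description}
\item[AC1.] Both $\vec X=\vec x$ and $\psi$ hold in $(M,\vec u)$.
\item[AC2.] For some $\vec x'$ and some endogenous variables $\vec W$ with actual values $\vec w$, we have $(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\neg\psi$. The pair $(\vec W,\vec x')$ is a \emph{witness}.
\item[AC3.] No proper subconjunction satisfies AC1 and AC2.
\end{description}
The \emph{degree of responsibility} of $X=x$ for $\psi$ is the maximum of $1/(|\vec X|+|\vec W|)$ over causes containing $X=x$ and their witnesses. It is $0$ if $X=x$ is not part of a cause. The \emph{degree of blame} is the expected degree of responsibility under a given distribution on a finite set $\mathcal K$ of pairs $(M,\vec u)$.
\end{definition}

A model is \emph{monotone} if its variables are binary and its equations are built from variables and constants using binary $\wedge$ and $\vee$. A monotone formula is built in the same way from events $Y=1$. An \emph{instance} consists of a monotone model $M$, a context $\vec u$, and a monotone formula $\phi$ that is false in $(M,\vec u)$. We study the causes of $\neg\phi$. Throughout, $n$ is the size of the instance and $d$ is the total number of occurrences of $\vee$ in the equations and in $\phi$. The instance is \emph{conjunctive} if $d=0$. Exchanging $0$ with $1$ and $\wedge$ with $\vee$ gives corresponding results for causes of true monotone formulas.

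An endogenous variable is a \emph{root} if its equation mentions no endogenous variable. A set $S$ of endogenous variables is a \emph{repair} if $(M,\vec u)\models[S\gets\vec 1]\phi$. Supersets of repairs are repairs. A variable $X$ is \emph{critical} in a repair $S$ if $S\setminus\{X\}$ is not a repair. In that case, $X$ belongs to every repair contained in $S$. The following lemma is implicit in \cite{AHL}.

\begin{lemma}\label{lem:repair}
The causes of $\neg\phi$ are exactly the conjunctions $S=\vec0$ with $S$ an inclusion-minimal repair, and each has a witness with $\vec W=\emptyset$. Hence $X=0$ has degree of responsibility at least $1/k$ iff $X$ is critical in some repair of size at most $k$.
\end{lemma}

\begin{proof}
Suppose that $\vec X=\vec x$ satisfies AC1 and AC2. Let $S$ consist of the variables in $\vec X$ with actual value $0$. Setting $S$ to $\vec1$ lowers no variable. So it gives value $1$ to all of $\vec X$, and gives each variable in $\vec W$ at least its actual value. By induction along the equations, every variable is at least as large as under the intervention in AC2. Thus $S$ is a repair.

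Conversely, a variable with actual value $1$ can be dropped from any repair. So if $S$ is a minimal repair, then $S=\vec0$ satisfies AC1, and satisfies AC2 with $\vec W=\emptyset$. The lemma now follows from AC3.
\end{proof}

A problem is \emph{fixed-parameter tractable} in $k$ if it can be solved in time $f(k)n^{O(1)}$. The class W[P] consists of the problems that can be solved within such a bound using $g(k)\log n$ nondeterministic bits. Here $f$ and $g$ are computable. See \cite{book} for background, including ETH.

\section{Team Plans}\label{sec:plans}

We recall the plans and the translation of \cite{AHL}. A \emph{team plan} $\plan$ has a finite set of tasks, partially ordered by $\prec$, with first task $\Start$ and last task $\Finish$. Every other task is assigned to an agent. Each task has a set of literals as preconditions and another as postconditions. A task \emph{clobbers} a literal if the complementary literal is one of its postconditions. Task $s$ \emph{establishes} a precondition $\ell$ of $t$ if $\ell$ is a postcondition of $s$, $s\prec t$, and every clobberer of $\ell$ precedes $s$ or follows $t$. Let $\mathit{est}(t)$ be the family of minimal sets of tasks that establish all the preconditions of $t$. This family is required to be nonempty.

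The model $M_\plan$ has variables $\en(t)$, $\pf(t)$ and $\intd_a(t)$. They say that $t$ is enabled, that $t$ is performed, and that the agent $a$ assigned to $t$ intends to perform it. Intentions are roots, set by the context. The other equations are
\[
\pf(t)=\en(t)\wedge\intd_a(t),\qquad
\en(t)=\bigvee_{E\in\mathit{est}(t)}\Bigl(\mathit{NC}(E,t)\wedge\bigwedge_{s\in E}\pf(s)\Bigr).
\]
Here $\mathit{NC}(E,t)$ is a conjunction of further roots, saying that the relevant clobberers are not executed at the wrong time. The intention is omitted for $\Start$ and $\Finish$. We take $\phi$ to be $\pf(\Finish)=1$, and measure running times by the size of $M_\plan$. Then
\[
d=\sum_t\bigl(|\mathit{est}(t)|-1\bigr).
\]
A plan is \emph{postcondition minimal} if each task has just one establishing set, that is, if $d=0$.

By Lemma~\ref{lem:repair}, the definition of an agent's responsibility in \cite[Definition 4.1]{AHL} can be stated as follows.

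\begin{definition}
Let $V_a$ be the set of intention variables of agent $a$. The \emph{degree of responsibility of $a$} for the failure of $\plan$ is the maximum of $|S\cap V_a|/|S|$ over all minimal repairs $S$.
\end{definition}

For an agent with one task, this is the degree of responsibility of its intention.

As an example, suppose that $\Finish$ needs $t_1$ and $t_2$, and that $t_2$ needs $t_3$ and $t_4$. Task $t_i$ belongs to agent $a_i$, and only $a_2$ intends to perform its task. This plan is postcondition minimal. Both
\[
\{\intd_{a_1}(t_1),\intd_{a_3}(t_3),\intd_{a_4}(t_4)\}
\quad\text{and}\quad
\{\intd_{a_1}(t_1),\pf(t_2)\}
\]
are minimal repairs, and $a_1$ has degree of responsibility $1/2$.

The proof of \cite[Theorem 5.3]{AHL} asserts that a failure in a conjunctive model has exactly one cause. The example shows otherwise. For postcondition minimal plans, uniqueness and the polynomial-time bound do hold if causes are required to consist entirely of roots. Although \cite{AHL} is concerned with causes that involve intentions, its formal definitions make no such requirement, and the proof of its Theorem 5.4 considers causes containing $\en$ and $\pf$ variables. We use the definitions as stated there.

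\section{Translating Causal Models to Cut Problems}\label{sec:translation}

A \emph{network} is a directed graph whose arcs have capacity $1$ or $\infty$. We write $\delta(R)$ for the set of arcs leaving a node set $R$. For disjoint node sets $A$ and $B$, an \emph{$(A,B)$-cut} is a set of unit arcs meeting every path from $A$ to $B$.

Given an instance, replace the exogenous variables by their values, and write the equations and $\phi$ as one acyclic circuit. It has constant nodes $\mathbf0$ and $\mathbf1$, and a node for each occurrence of a connective. Each endogenous variable $Y$ has two nodes. The node $Y^-$ copies the right-hand side of its equation, and the node $Y^+$ copies $Y^-$ and supplies all uses of $Y$. We identify $Y$ with the arc $(Y^-,Y^+)$.

On each input wire of each $\vee$-node we insert a copying node, called a \emph{port}. One further port, $\out$, copies $\phi$. The $\vee$-nodes and $\mathbf0$ are called \emph{origins}. There are $2d+1$ ports and $d+1$ origins. The \emph{value under $S$} of a node is its value when $Y^+$ is forced to $1$ for all $Y\in S$.

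Let $G$ be the network obtained by deleting the arcs that enter $\vee$-nodes. Variables have capacity $1$, and all other arcs have capacity $\infty$. A conjunction or copying node that is not forced has value $0$ iff one of its predecessors does. Therefore:
\begin{quote}
$(*)$ A node has value $0$ under $S$ iff it is reachable in $G-S$ from an origin that has value $0$ under $S$.
\end{quote}

The \emph{pattern} of $S$ is the set of ports with value $1$ under $S$. For a set $B$ of ports, let $A(B)$ consist of $\mathbf0$ and the $\vee$-nodes that have neither port in $B$. If $S$ has pattern $B$, then $A(B)$ is the set of origins with value $0$ under $S$.

\begin{lemma}\label{lem:pattern}
Let $B$ be a set of ports and $S$ a set of variables.
\begin{enumerate}
\item[(a)] If $S$ is an $(A(B),B)$-cut, then every port in $B$ has value $1$ under $S$.
\item[(b)] $S$ has pattern $B$ iff the ports reachable from $A(B)$ in $G-S$ are exactly those outside $B$.
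\end{enumerate}
\end{lemma}

\begin{proof}
Order the circuit topologically. For part (a), suppose that $q$ is the first port in $B$ with value $0$. By $(*)$, it is reachable from an origin $o$ with value $0$. If $o$ is a $\vee$-node, then its ports have value $0$ and precede $q$, so neither is in $B$. Thus $o\in A(B)$, a contradiction.

For part (b), the forward direction is $(*)$. For the converse, the ports in $B$ have value $1$ by (a). Suppose that $q$ is the first port outside $B$ with value $1$. It is reachable from some $o\in A(B)$. Any ports of $o$ lie outside $B$ and precede $q$, so they have value $0$. Hence $o$ has value $0$, and so does $q$, a contradiction.
\end{proof}

We next show that small repairs have few patterns. A minimal $(A,B)$-cut $Z$ is \emph{important} if no $(A,B)$-cut of size at most $|Z|$ leaves a strictly larger set of nodes reachable from $A$. Every cut can be replaced by an important cut without increasing its size or losing any reachable node. There are at most $4^k$ important $(A,B)$-cuts of size at most $k$, and they can be listed in time $4^kn^{O(1)}$ \cite[Chapter 8]{book}. The reduction to small terminal sets in the next proof is the arc version of \cite[Theorem 1.1]{ALLS}. We include its proof for completeness.

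\begin{lemma}\label{lem:list}
In time $2^{O(k)}(d+1)^{3k}n^{O(1)}$ we can compute a list of $2^{O(k)}(d+1)^{3k}$ sets of ports that includes the pattern of every repair of size at most $k$.
\end{lemma}

\begin{proof}
Let $S$ be such a repair, with pattern $B$, and put $A=A(B)$. Replace $S$ by an important $(A,B)$-cut $Z$ as above. By Lemma~\ref{lem:pattern}(b), $Z$ also has pattern $B$. We claim that $Z$ is an important $(A',B')$-cut for some $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\le k$ and $|B'|\le2k$. It then suffices to try all of the at most $(d+2)^k(2d+2)^{2k}$ pairs of small sets of origins and ports, and to compute the patterns of their important cuts of size at most $k$.

Let $R$ be the set reachable from $A$ in $G-Z$, so that $\delta(R)=Z$. Choose $A'$ by taking, for each arc of $Z$, a node of $A$ that reaches its tail in $G-Z$. Consider a superset $U$ of $R$ disjoint from $B$. If $U$ contains no head of an arc of $Z$, then $Z\subseteq\delta(U)$. If it contains such a head, then $\delta(U)$ has capacity greater than $|Z|$, because $Z$ is important.

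Hence a maximum flow from $R$ to $B$ consists of $|Z|$ paths, each using one arc of $Z$. Moreover, for each head $v$ of an arc of $Z$, this flow has an augmenting path from $R\cup\{v\}$ to $B$. (Such a head is never a port.) Let $B'$ consist of the ends of the flow paths and of one augmenting path for each $v$. Then $Z$ is a minimal $(A',B')$-cut, and for each $v$ there is a flow of value $|Z|+1$ from $R\cup\{v\}$ to $B'$.

Suppose that an $(A',B')$-cut of size at most $|Z|$ leaves a strictly larger set $U$ reachable from $A'$. Then $U$ contains all tails of arcs of $Z$ and at least one head $v$. It follows that $\delta(R\cup U)\subseteq\delta(U)$. So $R\cup U$ contains $R\cup\{v\}$, avoids $B'$, and has outgoing capacity at most $|Z|$, a contradiction.
\end{proof}

\section{Cuts that Preserve Reachability}\label{sec:cuts}

An important cut preserves reachability from the source, but it may destroy the path along which a variable affects the outcome. The theorem of this section preserves both. It holds for all networks, with or without cycles.

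\begin{theorem}\label{thm:cuts}
Let $G$ be a network of size $n$ with source $\sigma$ and sink $\tau$, let $Q$ be a set of nodes, and let $k\ge2$. In time $2^{O(k^4\log k)}(|Q|+1)^kn^{O(1)}$ we can compute a list of $(\sigma,\tau)$-cuts of size at most $k$ with the following property. For every minimal $(\sigma,\tau)$-cut $Z$ of size at most $k$, the list contains a cut $Z'$ such that $|Z'|=|Z|$ and
\begin{enumerate}
\item[(a)] every node of $Q$ reachable from $\sigma$ in $G-Z$ is reachable from $\sigma$ in $G-Z'$;
\item[(b)] every path ending at $\tau$ in $G-Z$ is a path in $G-Z'$.
\end{enumerate}
\end{theorem}

We use the following result.

\begin{theorem}[Flow-augmentation {\cite[Theorem 1.2]{KKPW}}]\label{thm:aug}
Given $G,\sigma,\tau$ and $k$, one can compute deterministically, in time $2^{O(k^4\log k)}n^{O(1)}$, a family of networks, each obtained from $G$ by adding arcs of infinite capacity, such that every minimal $(\sigma,\tau)$-cut of $G$ of size at most $k$ is a minimum $(\sigma,\tau)$-cut in some member of the family.
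\end{theorem}

The difficulty that remains is that the paths in Theorem~\ref{thm:cuts} may not use the added arcs. We shall show that, among the minimum cuts of an augmented network, only a bounded number are earliest subject to leaving a given node reachable in $G$. The proof is an induction that splits the lattice of cuts into independent parts.

A \emph{sublattice} of $\mathbb Z^\lambda$ is a nonempty set closed under coordinatewise minimum $\wedge$ and maximum $\vee$. Vectors are compared coordinatewise. A coordinate is \emph{free} if it is not constant on the sublattice. Put $c_r=2\bigl(2(2r)^r\bigr)^r$.

\begin{lemma}\label{lem:split}
Let $L$ be a finite sublattice with $r\ge2$ free coordinates, and let $N\subseteq L$ be a nonempty antichain. There are a set $C\subseteq N$ with $|C|\ge|N|/c_r$, and a partition of the free coordinates into nonempty sets $I$ and $J$, with the following property. Let $\lo=\bigwedge C$ and $\hi=\bigvee C$. Then $L$ contains the vector $w^I$ that agrees with $\hi$ on $I$ and with $\lo$ elsewhere, and also the analogous vector $w^J$.
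\end{lemma}

\begin{proof}
Ignore the constant coordinates, and put $b=(2r)^r$. In each coordinate, sort the values of the points of $N$, with multiplicity, and mark the values at ranks $\lceil j|N|/b\rceil$ for $j=1,\dots,b$. The marked values and the gaps below them form at most $2b$ intervals. Each interval either is a single value or contains that coordinate of at most $|N|/b$ points. Group the points of $N$ according to their interval in every coordinate. This gives at most $(2b)^r$ nonempty \emph{cells}.

For a cell $C$, with meet $\lo$ and join $\hi$, define a digraph on the coordinates. For $i\ne j$, it has the arc $(i,j)$ iff there is \emph{no} $w\in L$ with $w_i\ge\hi_i$ and $w_j\le\lo_j$. Call $C$ \emph{connected} if this digraph is weakly connected. A coordinate that is constant on $C$ is isolated, as $w=\lo$ and $w=\hi$ show. So each of the $r$ intervals of a connected cell accounts for at most $|N|/b$ points.

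Suppose that the digraphs of cells $C$ and $C'$ contain the same oriented spanning tree. We claim that the cells share an interval in some coordinate. Otherwise, in each coordinate one cell lies strictly above the other. Let $(i,j)$ be an arc of the tree. If $C'$ lies above $C$ in coordinate $i$ and below it in coordinate $j$, then any point of $C'$ shows that $(i,j)$ is not an arc for $C$. The same argument applies with the cells exchanged. Thus the same cell is higher in coordinates $i$ and $j$. As the tree is spanning, one cell is higher in every coordinate. This is impossible in an antichain, and the claim follows.

Consequently, the cells whose digraphs contain a given tree hold at most $r|N|/b$ points in total. There are $r^{r-2}2^{r-1}$ oriented spanning trees, so the connected cells hold at most $|N|/2$ points. Some disconnected cell $C$ therefore has at least $|N|/c_r$ points.

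Partition the coordinates into nonempty sets $I$ and $J$ with no arc between them in the digraph of $C$. For $i\in I$ and $j\in J$, choose $w^{ij}\in L$ with $w^{ij}_i\ge\hi_i$ and $w^{ij}_j\le\lo_j$. Then
\[
w^I=\lo\vee\Bigl(\hi\wedge\bigvee_{i\in I}\bigwedge_{j\in J}w^{ij}\Bigr)\in L.
\]
By symmetry, $w^J\in L$.
\end{proof}

Now fix a network $H$ obtained from $G$ by adding arcs of infinite capacity. Suppose that its minimum cut has size $\lambda$, where $1\le\lambda\le k$, and fix simple paths $F_1,\dots,F_\lambda$ forming a maximum flow. A \emph{source side} is a set $R$ containing $\sigma$ but not $\tau$ whose outgoing arcs in $H$ have total capacity $\lambda$. It meets each $F_i$ in an initial segment, and its outgoing arcs consist of one arc from each $F_i$. The \emph{vector} of $R$ records the positions of these arcs on their paths.

By submodularity, source sides are closed under union and intersection. These operations act on vectors as $\vee$ and $\wedge$, so the vectors form a sublattice $L$ of $\mathbb Z^\lambda$. Write $Z(z)$ for the minimum cut with vector $z$. If $y\le z$ in $L$, we can choose source sides $R_y\subseteq R_z$ for them, by intersecting if necessary. This has two consequences.
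\begin{enumerate}
\item[(M1)] If $p$ lies in every source side with vector $y$, then every path from $p$ in $G-Z(y)$ is a path in $G-Z(z)$. Indeed, it stays inside $R_y$.
\item[(M2)] Every path to $\tau$ in $G-Z(z)$ is a path in $G-Z(y)$. Indeed, it has no node in $R_z$.
\end{enumerate}

Let $L'$ be a sublattice of $L$. A node is \emph{early} for $L'$ if it lies in every source side whose vector is in $L'$. Let $\Min(L',p,q)$ be the set of minimal vectors $z\in L'$ such that $G-Z(z)$ has a path from $p$ to $q$.

\begin{lemma}\label{lem:few}
There is a number $\nu=2^{O(k^3\log k)}$, depending only on $k$, such that whenever $p$ is early for $L'$, each coordinate takes at most $\nu$ values on $\Min(L',p,q)$.
\end{lemma}

\begin{proof}
Put $\nu_0=\nu_1=1$, and $\nu_r=2(k+1)^2c_r\nu_{r-1}$ for $r\ge2$. We prove the bound $\nu_r$ by induction on the number $r$ of free coordinates of $L'$. The lemma follows with $\nu=\nu_k$. If $r\le1$, then $L'$ is a chain and there is at most one minimal vector.

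Let $r\ge2$, suppose that $\Min(L',p,q)$ is nonempty, and fix a coordinate $i$. Choose $N\subseteq\Min(L',p,q)$ containing exactly one vector for each value taken by coordinate $i$. Apply Lemma~\ref{lem:split} to $L'$ and $N$, and define
\[
L_I=\{y\in L':\lo\le y\le w^I\},\qquad L_J=\{y\in L':\lo\le y\le w^J\}.
\]
Both are sublattices with fewer than $r$ free coordinates. Let $U$ be the set of tails of the arcs of $Z(\lo)$. Then $|U|\le k$, and all nodes of $U\cup\{p\}$ are early for both sublattices. We claim that each $z\in C$ is a join of vectors from the sets
\begin{equation}\label{eq:sets}
\Min(L_I,p',q'),\quad\Min(L_J,p',q')\qquad
(p'\in U\cup\{p\},\ q'\in U\cup\{q\}).
\end{equation}

To see this, put $z^I=z\wedge w^I\in L_I$ and $z^J=z\wedge w^J\in L_J$, and choose source sides $R^I$ and $R^J$ for them. Since $z=z^I\vee z^J$, the set $R^I\cup R^J$ is a source side for $z$. Also, both $Z(z^I)$ and $Z(z^J)$ are contained in $Z(z)\cup Z(\lo)$.

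Take a path from $p$ to $q$ in $G-Z(z)$. It lies in $R^I\cup R^J$. Break it just before each arc of $Z(\lo)$ that it uses. Each piece runs from some $p'\in U\cup\{p\}$ to some $q'\in U\cup\{q\}$. Its first node lies in both $R^I$ and $R^J$. Its second node, if it has one, lies in one of them, say $R^I$. Its arcs after the first avoid $Z(z)\cup Z(\lo)$, so they cannot leave $R^I$. Thus the piece is a path in $G-Z(z^I)$, and some $y\in\Min(L_I,p',q')$ satisfies $y\le z^I\le z$.

Choose such a vector for every piece, and let $y^*\le z$ be their join. By (M1), the ends of every piece are connected by a path in $G-Z(y^*)$. So $p$ reaches $q$ in that graph, and $y^*=z$ by the minimality of $z$. This proves the claim.

By the induction hypothesis, coordinate $i$ takes at most $2(k+1)^2\nu_{r-1}$ values on the sets in~\eqref{eq:sets}, and hence on $C$. Its values on $C$ are distinct, so $|N|\le c_r|C|\le\nu_r$.
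\end{proof}

\begin{lemma}\label{lem:enum}
For each node $q$, the set $\Min(L,\sigma,q)$ can be computed in time $2^{O(k^4\log k)}n^{O(1)}$.
\end{lemma}

\begin{proof}
Given a vector $x$ of positions, we can find the largest element of $L$ below $x$, or learn that there is none, in polynomial time. To do so, add an infinite arc from the head of the $x_i$-th arc of $F_i$ to $\tau$, for each $i$. If the minimum cut still has size $\lambda$, take its largest source side. If some $x_i=0$, there is no such element.

Call $z\in L$ \emph{good} if $\sigma$ reaches $q$ in $G-Z(z)$. By (M1), goodness is preserved upwards. From a good vector we can descend to a minimal good vector in polynomial time: repeatedly lower one coordinate by $1$ and pass to the largest element of $L$ below the result, as long as some such step preserves goodness.

Suppose that we have found a subset $N$ of $\Min(L,\sigma,q)$. Let $U_i$ consist of the length of $F_i$ and the numbers $y_i-1$ for $y\in N$. Consider each $x\in\prod_iU_i$ that is not above any member of $N$, and test whether the largest element of $L$ below $x$ is good. If it is, descending from it gives a new minimal vector.

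If some minimal good vector $z$ is missing from $N$, then this search succeeds. Indeed, round each $z_i$ up to the nearest element $x_i$ of $U_i$. For each $y\in N$ there is an $i$ with $z_i<y_i$, and then $x_i<y_i$. So $x$ is considered, and the largest element below it is at least $z$.

By Lemma~\ref{lem:few}, there are at most $\nu^k+1$ rounds, each with at most $(\nu+1)^k$ candidates $x$. The total time is $(\nu+1)^{O(k)}n^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
If $\sigma$ does not reach $\tau$, output the empty cut. Otherwise, consider each network $H$ from Theorem~\ref{thm:aug} whose minimum cut has size at most $k$. Compute the least element of its lattice $L$, and the sets $\Min(L,\sigma,q)$ for $q\in Q$. Each coordinate takes at most $|Q|\nu+1$ values on these vectors. Try all combinations of these values, and output $Z(y)$ whenever the resulting vector $y$ is in $L$. This takes the stated time.

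Let $Z$ be a minimal cut of size at most $k$. For some $H$ we have $Z=Z(z)$ with $z\in L$. For each $q\in Q$ reachable from $\sigma$ in $G-Z$, choose a member of $\Min(L,\sigma,q)$ below $z$. Let $y\le z$ be the join of these vectors and the least element of $L$. Then $Z'=Z(y)$ is output, and $|Z'|=|Z|$. Property (a) follows from (M1), and property (b) from (M2).
\end{proof}

\begin{corollary}
In time $2^{O(k^4\log k)}n^{O(1)}$ we can determine whether a given arc $e$ of a directed graph belongs to a minimal $(\sigma,\tau)$-cut of size at most $k$.
\end{corollary}

\begin{proof}
Let $Q$ consist of the tail of $e$, and accept iff $Z'\setminus\{e\}$ is not a cut for some listed $Z'$. In that case, every minimal cut inside $Z'$ contains $e$. Conversely, if $e$ lies in a minimal cut $Z$, then $G-Z$ has paths from $\sigma$ to the tail of $e$ and from its head to $\tau$. If $|Z|\le k$, some listed $Z'$ preserves both connections.
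\end{proof}

\section{The Complexity of Responsibility for Monotone Models}\label{sec:complexity}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider instances of size at most $n$ with at most $d$ disjunctions, and let $k\ge2$. There is a bound
\[
T=2^{O(k^4\log k)}(d+1)^{4k}n^{O(1)}
\]
for which the following hold.
\begin{enumerate}
\item[(a)] For any endogenous variable $X$, we can determine in time $T$ whether $X=0$ has degree of responsibility at least $1/k$ for $\neg\phi$, and if so, compute that degree.
\item[(b)] If agent $a$ in a team plan fails to intend at most $h\ge1$ of its tasks, then we can determine in time $T$ whether its degree of responsibility is at least $h/k$, and if so, compute that degree.
\item[(c)] The degree of blame of $X=0$ for $\neg\phi$, relative to a distribution on $\mathcal K$, can be computed to within $1/k$ using $|\mathcal K|$ computations of time $T$.
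\end{enumerate}
\end{theorem}

\begin{proof}
We construct a list of minimal repairs with the following property. For every minimal repair $S$ with $|S|\le k$, some listed repair has size at most $|S|$, contains every root in $S$, and contains $X$ if $X\in S$.

Let $G$ be the network of Section~\ref{sec:translation}. For each set $B$ listed by Lemma~\ref{lem:list} with $\out\in B$, form $G_B$ by adding nodes $\sigma$ and $\tau$, with infinite arcs from $\sigma$ to $A(B)$ and from $B$ to $\tau$. By Lemma~\ref{lem:pattern}(a), every $(\sigma,\tau)$-cut in $G_B$ is a repair. Apply Theorem~\ref{thm:cuts} to $G_B$, with $Q$ consisting of $X^-$ and the ports outside $B$. Shrink each resulting cut to a minimal repair, and add it to the list. Since $|Q|+1\le2d+2$, this takes time $T$.

Now let $S$ be a minimal repair of size at most $k$, with pattern $B$. It is a cut in $G_B$ by Lemma~\ref{lem:pattern}(b), and it is a minimal cut because every cut is a repair. Let $S'$ be the cut that Theorem~\ref{thm:cuts} supplies for $S$. By Theorem~\ref{thm:cuts}(a) and Lemma~\ref{lem:pattern}(b), $S'$ also has pattern $B$. Let $Y\in S$ be either a root or $X$. It suffices to show that $Y$ is critical in $S'$.

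The node $Y^-$ has value $0$ under $S$, since otherwise $Y$ could be dropped from $S$. It also has value $0$ under $S'$. If $Y$ is a root, this is because interventions do not affect $Y^-$. If $Y=X$, it follows from $(*)$ and the fact that $X^-\in Q$. By monotonicity, $Y^+$ has value $0$ under $S'\setminus\{Y\}$.

We show by induction along the circuit that every port $q$ with value $0$ under $S\setminus\{Y\}$ has value $0$ under $S'\setminus\{Y\}$. If $q\notin B$, then $q$ already has value $0$ under $S'$. So suppose that $q\in B$.

Call a node \emph{changed} if it has value $1$ under $S$ and value $0$ under $S\setminus\{Y\}$. Then $q$ is changed. Every changed node other than $Y^+$ is unforced and has a changed predecessor in the circuit. Follow changed predecessors back from $q$ until reaching $Y^+$ or a $\vee$-node, and call that node $v$. This gives a path from $v$ to $q$ in $G-S$. As $q\in B$, the path extends to $\tau$, so it avoids $S'$ by Theorem~\ref{thm:cuts}(b).

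The node $v$ has value $0$ under $S'\setminus\{Y\}$. We showed this above for $v=Y^+$, and for a $\vee$-node it follows from the induction hypothesis applied to its two ports. The value $0$ propagates along the path to $q$, completing the induction. Taking $q=\out$ shows that $Y$ is critical in $S'$, so the list has the required property.

For part (a), take a smallest listed repair containing $X$ and apply Lemma~\ref{lem:repair}. For part (b), build the list with any choice of $X$. A minimal repair $S$ satisfies $|S\cap V_a|\le h$, so $|S\cap V_a|/|S|\ge h/k$ implies $|S|\le k$. Intentions are roots, so some listed repair has a ratio at least as large. For part (c), apply (a) in each setting where $\phi$ fails, replace degrees below $1/k$ by $0$, and take the expectation.
\end{proof}

In particular, suppose that $d\le n^{o(1)}$ on a class of instances, with a computable rate of convergence. Then $(d+1)^{4k}\le n$ once $n$ is large in terms of $k$, so responsibility is fixed-parameter tractable on the class.

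For roots of conjunctive instances, there is a much faster algorithm. Important cuts would give time $4^kn^{O(1)}$. We do better because only one path needs to be preserved. Farthest minimum cuts were used by Baswana, Choudhary and Roditty \cite{BCR} to obtain a related $2^k$ bound on the in-degree of fault-tolerant reachability subgraphs.

\begin{theorem}\label{thm:root}
If the instance is conjunctive and $X$ is a root, then we can determine in time $2^kn^{O(1)}$ whether $X=0$ has degree of responsibility at least $1/k$ for $\neg\phi$. In particular, this holds for intentions in postcondition minimal plans.
\end{theorem}

\begin{proof}
We may assume that $X$ has actual value $0$. Reverse all arcs of $G$. By $(*)$, the repairs are now the $(\out,\mathbf0)$-cuts. The arc $X$ has tail $X^+$, and its head has a path of infinite arcs to $\mathbf0$.

All node sets below contain $\out$. The \emph{cost} $f(R)$ is the capacity of $\delta(R)$, or $\infty$ if $\mathbf0\in R$. Say that $R$ \emph{reaches} $v$ if it contains a path from $\out$ to $v$. Then $X$ is critical in a repair of size at most $k$ iff some set of cost at most $k$ reaches $X^+$. For one direction, take the set reachable from $\out$ after the repair is deleted. For the other, take the repair $\delta(R)$.

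If $U$ has a superset of finite cost, let $\cl(U)$ be its largest superset of minimum cost. This set is unique by submodularity, and is computable by maximum flow. The operator $\cl$ is idempotent. It is also monotone. Indeed, if $U\subseteq U'$, then $f(\cl(U)\cap\cl(U'))\ge f(\cl(U))$, so submodularity gives $f(\cl(U)\cup\cl(U'))\le f(\cl(U'))$, and hence $\cl(U)\subseteq\cl(U')$. Call $R$ \emph{closed} if $R=\cl(R)$. Every proper superset of a closed set has greater cost.

A \emph{pair} $(R,e)$ consists of a closed set $R$ and an arc $e\in\delta(R)$. It is \emph{principal} if $R$ is minimal among the closed sets that reach the tail of $e$. Our task is to decide whether there is a principal pair $(R,X)$ of cost at most $k$. A pair $(R,e)$ \emph{generates} the set $\cl(R\cup\{\mathrm{head}(e)\})$, if that set is defined. We use the following observation.
\begin{quote}
$(\dagger)$ Let $(R,e)$ be principal, and let $P$ be a path inside $R$ that ends at the tail of $e$. If a proper closed subset of $R$ reaches the first node of $P$, then $R$ is generated by a principal pair whose arc lies on $P$.
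\end{quote}
To prove it, let $v$ be the last node of $P$ reached by a proper closed subset of $R$, and let $R''$ be a minimal such subset. As $(R,e)$ is principal, $v$ has a successor $v'$ on $P$. By the choice of $v$, we have $v'\notin R''$. So $(R'',(v,v'))$ is principal. It generates a closed subset of $R$ that reaches $v'$, which must be $R$ itself.

\emph{The algorithm.} Let $R_0=\cl(\{\out\})$, and reject if it is undefined or costs more than $k$. Keep all pairs $(R_0,e)$. Then process the sets of cost at most $k$ that are generated by kept pairs, in increasing order of cost. For such a set $R$, let $\Gamma$ be the collection of kept pairs that generate it, and choose one $(R',e')\in\Gamma$. Since $R'$ is closed, a maximum flow from $R'$ to $\mathbf0$ consists of $f(R')$ paths, one starting with each arc of $\delta(R')$. Truncate each path after its first arc leaving $R$. For each $e\in\delta(R)$, keep $(R,e)$ unless $e$ ends a truncated path containing none of the arcs of the pairs in $\Gamma$. Accept iff some pair $(R,X)$ is kept.

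\emph{Correctness.} Each processed set $R$ has the form $\cl(U)$ for a set $U$ that reaches all its own nodes. Given this property, we may enlarge $U$ to the set of all nodes reached by $R$. Then $\delta(U)\subseteq\delta(R)$ and $f(U)\ge f(R)$, so $R$ reaches the tail of every arc $e\in\delta(R)$. The set generated by $(R,e)$ is $\cl(U\cup\{\mathrm{head}(e)\})$, which proves the property by induction. In particular, the algorithm accepts only correctly.

We show by induction on cost that every principal pair $(R,e)$ of cost at most $k$ is kept. If $R\ne R_0$, then $R_0$ is a proper closed subset of $R$. Applying $(\dagger)$ to a path from $\out$ shows that $R$ is generated by a cheaper principal pair, so $R$ is processed. If $e$ ends a truncated path, apply $(\dagger)$ to that path without $e$. This is possible because $R'$ reaches its first node. The path therefore contains the arc of a principal pair that generates $R$. That pair is in $\Gamma$ by induction, so $(R,e)$ is kept.

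\emph{Running time.} Give a pair of cost $j$ weight $2^{-j}$. When $R$ is processed, put $\Delta=f(R)-f(R')$. The truncated paths share no unit arcs. So exactly $\Delta$ arcs of $\delta(R)$ end no truncated path, and at most $|\Gamma|$ paths contain an arc of a pair in $\Gamma$. The pairs kept at $R$ thus have total weight at most
\[
(|\Gamma|+\Delta)\,2^{-f(R)}\le(|\Gamma|-1+2^{\Delta})\,2^{-f(R)},
\]
which is at most the weight of $\Gamma$.

Let $w_j$ be the total weight of the kept pairs of cost $j$, and let $j_0=f(R_0)$. Each pair generates at most one set, and that set has greater cost. Summing gives $\sum_{j_0<i\le j}w_i\le\sum_{j_0\le i<j}w_i$, so $w_j\le w_{j_0}=j_02^{-j_0}\le1/2$. Hence at most $2^{j-1}$ pairs of cost $j$ are kept, and fewer than $2^k$ in all. With the generated sets stored in a search tree, each pair requires polynomial time.
\end{proof}

It remains to show that neither the exponential dependence on $k$ nor the factor $(d+1)^{O(k)}$ can be avoided. Call a plan \emph{simple} if it has no clobberers, each task has at most two preconditions, and each agent has one task.

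\begin{theorem}\label{thm:hard}
The following hold for causes of the failure of simple team plans.
\begin{enumerate}
\item[(a)] For $d=0$, determining whether an agent has degree of responsibility at least $1/k$ is NP-complete. Under ETH, it cannot be done in time $2^{o(k)}n^{O(1)}$.
\item[(b)] For $d=0$, determining whether $\pf(t)=0$ is part of a cause is NP-complete.
\item[(c)] Determining whether $\intd_a(t)=0$ is part of a cause takes polynomial time for $d=0$, and is NP-complete for $d=1$.
\item[(d)] For each fixed $\varepsilon>0$, determining whether an agent has degree of responsibility at least $1/k$ is W[P]-complete with parameter $k$, even if $d\le n^\varepsilon$. Under ETH, it cannot be done in time $f(k)(d+1)^{o(k)}n^{O(1)}$ for any computable $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in NP and in W[P] follows from Lemma~\ref{lem:repair} by guessing a repair.

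For the lower bounds, we describe a plan by an acyclic digraph with one sink and in-degree at most two. Each vertex other than a source is an $\wedge$-vertex, unless we declare it a $\vee$-vertex. The tasks are $\Start$ and the vertices, ordered topologically, with the sink as $\Finish$. An $\wedge$-vertex has a fresh precondition for each in-neighbour, which is a postcondition of that in-neighbour. A $\vee$-vertex has one fresh precondition, which is a postcondition of both its in-neighbours. Each task other than $\Start$ and $\Finish$ has its own agent. The plan is simple, and $d$ is the number of $\vee$-vertices.

Choose the context in which exactly the agents of the sources lack the intention to act. For a source $t$, setting $\intd_a(t)$ to $1$ has the same effect on other tasks as setting $\pf(t)$ to $1$. For any other vertex, the same is true of $\en(t)$ and $\pf(t)$. All remaining variables have value $1$. We can therefore treat a repair as a set of vertices forced to $1$ in a circuit whose sources are $0$. If $d=0$, a repair is just a vertex set meeting every path from a source to the sink.

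For part (a), we reduce from Vertex Cover. Take a graph with edges $e_1,\dots,e_m$, no isolated vertices, and minimum vertex cover size $\kappa$. Create a source $c_0$, and for each graph vertex $v$, sources $y_{v,1},\dots,y_{v,\deg(v)+1}$. For each edge $e_j$ and each of its ends $v$, create a directed path of $\deg(v)+1$ new vertices, called a \emph{chain of $v$}. Its first vertex has an arc from $c_{j-1}$, its $i$-th vertex has an arc from $y_{v,i}$, and its last vertex has an arc to $c_j$. The sink is $c_m$. We claim that a smallest repair in which $c_0$ is critical has size $1+2m+\kappa$.

Given a vertex cover $C$, take $c_0$, all sources $y_{v,i}$ with $v\in C$, and the last vertex of every chain of every $v\notin C$. This is a repair of size $1+2m+|C|$. There is a path from $c_0$ to $c_m$ that uses only chains of members of $C$, so $c_0$ is critical.

Conversely, suppose that $c_0$ is critical in $S$. Then some path $P$ from $c_0$ to $c_m$ meets $S$ only in $c_0$. It traverses one chain for each edge, and the owners of these chains form a vertex cover $C$. If $v\in C$, each $y_{v,i}$ has an arc into $P$, so all $\deg(v)+1$ of these sources are in $S$. If $v\notin C$, enter its $i$-th chain from $y_{v,i}$, for $i=1,\dots,\deg(v)$. This gives $\deg(v)$ disjoint paths from sources to in-neighbours of vertices $c_j$ on $P$, and each must meet $S$. The vertices counted for different $v$ are distinct, so $|S|\ge1+2m+|C|$.

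The agent of $c_0$ therefore has degree of responsibility exactly $1/(1+2m+\kappa)$. The thresholds needed have $k\le3m+1$. Under ETH, Vertex Cover has no $2^{o(m)}$ algorithm \cite{IPZ}, which proves (a).

For part (b), take a 3-CNF formula with variables $x_1,\dots,x_r$ and $m$ clauses. Create vertices $v_0,\dots,v_r$. Join $v_{i-1}$ to $v_i$ by two paths of length two, with middle vertices $[x_i]$ and $[\neg x_i]$. Add an arc from $v_r$ to a vertex $c_0$. For the $i$-th literal of clause $j$, create a vertex $o_{j,i}$, with arcs from $c_{j-1}$ and from the vertex of the complementary literal. Add a vertex $c'_j$ with arcs from $o_{j,1}$ and $o_{j,2}$, and a vertex $c_j$ with arcs from $c'_j$ and $o_{j,3}$. The only source is $v_0$, and the sink is $c_m$.

A path $P$ from $v_0$ to $v_r$ chooses an assignment by visiting its true literals. A path $P'$ from $c_0$ to $c_m$ chooses a literal in each clause. Call the paths \emph{compatible} if $(v_r,c_0)$ is the only arc from $P$ to $P'$. This says that every chosen literal is true, so compatible paths exist iff the formula is satisfiable.

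Given compatible paths, $v_r$ together with all vertices outside them is a repair in which $v_r$ is critical. Conversely, if $v_r$ is critical in $S$, some path from $v_0$ to $c_m$ meets $S$ only in $v_r$. Its two parts are compatible, since any other arc between them would give a path avoiding $S$. This proves (b).

For part (c), first let $d=0$. The roots with actual value $0$ that are ancestors of $\pf(\Finish)$ form a minimal repair, and no other root belongs to any minimal repair. So a reachability test suffices.

For $d=1$, modify the construction in (b) by adding a source $s$ and making $c_0$ a $\vee$-vertex with in-neighbours $v_r$ and $s$. Given compatible paths $P$ and $P'$, force all vertices outside them, including $s$. Then every vertex of $P'$ has value $1$. If $s$ is released, both paths have value $0$ throughout. So $s$ is critical.

Conversely, suppose that $s$ is critical in $S$. Releasing $s$ must change the value of $c_0$, so $v_r$ has value $0$ under $S$. Tracing back from $v_r$ gives a path $P$ from $v_0$ whose vertices all have value $0$ under $S$. Tracing back from the sink, through vertices that change when $s$ is released, gives a path $P'$ from $c_0$ whose vertices are unforced and have value $1$ under $S$. An unforced $\wedge$-vertex with value $1$ has no in-neighbour with value $0$. Hence the paths are compatible.

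For part (d), we use the W[P]-complete problem of deciding whether a monotone circuit has a satisfying assignment with at most $\kappa$ true inputs \cite{ADF}. We may assume that the gates have fan-in two, that the output is a gate, and that every node leads to the output. Take $\kappa+1$ copies of the circuit, sharing only their inputs. Add a source $c_0$ and $\wedge$-vertices $c_1,\dots,c_{\kappa+1}$, where $c_i$ has arcs from $c_{i-1}$ and from the output of the $i$-th copy. Put $k=\kappa+1$.

The true inputs of a satisfying assignment, together with $c_0$, form a repair in which $c_0$ is critical. Conversely, let $c_0$ be critical in a repair of size at most $k$. Then no other $c_i$ is forced, so every copy has output $1$. Some copy has no forced gate. Hence the forced inputs, of which there are at most $\kappa$, satisfy the circuit. Appending a path of polynomial length to the sink ensures $d\le n^\varepsilon$ and does not affect this argument.

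Finally, Dominating Set on an $r$-vertex graph is expressed by a monotone circuit of size $O(r^2)$. An algorithm with the running time in (d) would solve it in time $g(\kappa)r^{o(\kappa)}$ for a computable $g$, contrary to ETH \cite{CHKX}.
\end{proof}

Parts (a) and (c) strengthen the two assertions of \cite[Theorem 5.4]{AHL}. Parts (a) and (b) also show that the hardness results for $\neg\phi$ in \cite[Theorem 5.2(d),(e)]{AHL} need no disjunctions at all. They hold when the model is conjunctive and $\phi$ is a single event $Y=1$.

\section{Conclusions}\label{sec:conclusions}

Computing responsibility for the failure of a team plan is NP-hard even when the plan offers no alternatives. Finding responsibility of at least $1/k$ is nevertheless fixed-parameter tractable as long as the number of alternatives is $n^{o(1)}$, and it becomes W[P]-complete when that number may be a fixed positive power of $n$. Under ETH, the factor $(d+1)^{O(k)}$ in general and the factor $2^{O(k)}$ for intentions in postcondition minimal plans have exponents of the right order.

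The factor $2^{O(k^4\log k)}$ in Theorem~\ref{thm:main} is too large for practical use. It arises both from flow-augmentation and from Lemma~\ref{lem:few}, and we do not know whether it can be replaced by $2^{O(k)}$. We also leave open the best constant in the exponent $4k$, and the best base in Theorem~\ref{thm:root}.

\end{document}
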